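# A short proof of the rate of convergence of neural network surrogate models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Heimrich, Kohler and Krzyżak (2016) showed that a sparse neural network, fitted to noiseless data by minimizing the maximal deviation, estimates a generalized hierarchical interaction model at a rate independent of the input dimension. We give a short and self-contained proof for the same estimate, with the same architecture and weight bounds. The key observation is that mixed differences of the neurons in the second hidden layer form an exact partition of unity. This yields approximation in the supremum norm, after which one union bound suffices. The moment and boundedness conditions of the original theorem are not needed. The rate of the corresponding quantile estimate follows from Chebyshev's inequality.

*AMS classification:* Primary 62G05; secondary 62G20, 41A25.

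*Key words and phrases:* Computer experiments, hierarchical interaction models, neural networks, partition of unity, quantile estimates, rate of convergence, surrogate models.

## 1 Introduction

A computer experiment with uncertain input produces an outcome $Y=m(X)$, where $X$ is an $\mathbb R^d$-valued random variable and $m:\mathbb R^d\to\mathbb R$ is computed by a simulation program. If each run is expensive, only a small sample

$$(X_1,m(X_1)),\dots,(X_n,m(X_n))$$

is available. One then fits a cheap surrogate $m_n$ to this sample, and estimates characteristics of $Y$, such as its quantiles, by simulating $m_n(X)$ (cf., e.g., Enss et al. (2016)).

Under smoothness assumptions alone, the attainable rates deteriorate with growing $d$, both with noise (Stone (1982)) and without it (Kohler and Krzyżak (2013)). Kohler and Krzyżak (2017) proposed the following structural assumption as a remedy.

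**Definition 1.** Let $d^*\in\{1,\dots,d\}$. The **generalized hierarchical interaction models of order $d^*$** on $\mathbb R^d$ are defined recursively.

**a)** The models of **level $0$** are the functions $m(x)=f(Ax)$ with $A\in\mathbb R^{d^*\times d}$ and $f:\mathbb R^{d^*}\to\mathbb R$.

**b)** The models of **level $l\ge1$** are the functions

$$m(x)=\sum_{k=1}^K g_k\big(f_{1,k}(x),\dots,f_{d^*,k}(x)\big),\tag{1}$$

where $g_k:\mathbb R^{d^*}\to\mathbb R$ and the $f_{j,k}$ are models of level $l-1$.

After adding zero summands, all sums in a given model have the same length $K$.

**Definition 2.** Let $0<p\le1$. A function $f$ is **$(p,C)$-smooth** if $|f(x)-f(z)|\le C\|x-z\|^p$ for all $x,z$. A model is $(p,C)$-smooth if the functions $f$ and $g_k$ at all of its levels are.

The main result of Bauer, Heimrich, Kohler and Krzyżak (2016), their Theorem 3, concerns a neural network estimate of such a model. Up to logarithmic factors, it says that with probability tending to one the error exceeds $n^{-p/(p+d^*)}$ only on a set of $\mathbf P_X$-measure at most $n^{-p/(p+d^*)}$.

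Their proof follows Mhaskar (1993) and Kohler and Krzyżak (2017). A step function on a grid is written as a combination of indicators of orthants, with mixed differences of function values as coefficients, and each indicator is imitated by a neuron. The imitation fails near the grid hyperplanes. So the grid is shifted until the exceptional set has small measure, the exceptional sets are carried through the levels by means of image measures, and the sample is shown to avoid them. As the approximation is not uniform, their general error bound (their Theorem 1) does not apply, and a lemma with a data-dependent threshold is used instead. Exceptional sets also occur in the later work of Bauer and Kohler (2019).

In this paper we remove all of these steps. We use neurons of the same shape, but take the mixed differences of the *neurons* instead of the function values. These differences sum to a constant by telescoping, and they are localized because the activation function is Lipschitz continuous. Both facts hold on and off the grid hyperplanes, and no neuron has to be an accurate indicator. We obtain an approximation bound in the supremum norm which does not involve the distribution of $X$. The main theorem then follows directly from the general error bound, whose proof is a single union bound.

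Several ingredients are known. Uniform approximation with two hidden layers is classical (cf., e.g., Ito (1994)). Sums of function values times bumps built from sigmoids were studied by Cardaliaguet and Euvrard (1992), Anastassiou (2011) and Costarelli and Spigler (2013). Closest to our construction is the telescoping partition of unity of De Ryck, Lanthaler and Mishra (2021). They multiply univariate bumps, and use the smoothness of tanh to approximate the products. The supremum norm bound of Langer (2021) also uses a smooth activation function, as well as more layers. The localized neurons of Chui, Li and Mhaskar (1994) have $2d^*$ inputs. In our setting the activation function is merely Lipschitz continuous and a neuron in the second layer has only $d^*$ inputs. The mixed difference replaces the product under these constraints, and we are not aware of an earlier use of it for this purpose.

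The remaining arguments are standard. The union bound is the "Occam's razor" argument of Blumer et al. (1987). The covering number is bounded by rounding the weights, as in Bauer et al. (2016). Quantiles are handled by the usual comparison of distribution functions at two points (cf., e.g., Serfling (1980), Section 2.3). Everything we use is proven below.

We use the following notation. The random variables $X,X_1,X_2,\dots$ are independent with common distribution $\mathbf P_X$, and all functions and estimates are measurable. We write $\|x\|$ and $\|x\|_\infty$ for the Euclidean and the maximum norm, and $\|f\|_{\infty,B}=\sup_{x\in B}|f(x)|$. An $\varepsilon$-cover of $\mathcal F$ on $B$ is a set $\mathcal G$ of functions such that each $f\in\mathcal F$ satisfies $\|f-g\|_{\infty,B}\le\varepsilon$ for some $g\in\mathcal G$.

Section 2 contains the general results on surrogates and quantiles, Section 3 the main theorem, and Section 4 the proofs. Theorems 1–3 imply the theorems with the same numbers in Bauer et al. (2016).

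## 2 Empirical maximal deviation minimization

### 2.1 Definition of the estimates

Given a class $\mathcal F_n$ of functions and a measurable set $B_n\subseteq\mathbb R^d$, put

$$D_n(f)=\max_{i\le n:\,X_i\in B_n}|f(X_i)-m(X_i)|,$$

where $\max\emptyset=0$. We consider any estimate satisfying

$$m_n\in\mathcal F_n\quad\text{and}\quad D_n(m_n)\le\inf_{f\in\mathcal F_n}D_n(f)+\xi_n\tag{2}$$

for a given tolerance $\xi_n\in[0,1/n]$. Exact minimization corresponds to $\xi_n=0$.

### 2.2 A general error bound

**Theorem 1.** *Suppose that $\mathcal F_n$ has an $\varepsilon_n$-cover on $B_n$ with at most $\mathcal N_n<\infty$ elements. Then, with probability at least $1-1/\mathcal N_n$, the estimate (2) satisfies*

$$\mathbf P_X\Big(\Big\{x\in B_n:|m_n(x)-m(x)|>2\varepsilon_n+\xi_n+\inf_{f\in\mathcal F_n}\|f-m\|_{\infty,B_n}\Big\}\Big)\le\frac{2\log\mathcal N_n}{n}.$$

### 2.3 Quantile estimation based on surrogate models

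Fix $\tau\in(0,1)$. Let $G$ be the distribution function of $m(X)$ and let $q=\inf\{y:G(y)\ge\tau\}$. Given a surrogate $m_n$ computed from the first $n$ observations, we estimate $q$ by

$$\hat q_n=\inf\{y:\hat G_n(y)\ge\tau\},\qquad\text{where}\quad \hat G_n(y)=\frac1{N_n}\sum_{i=1}^{N_n}I_{\{m_n(X_{n+i})\le y\}}.$$

**Theorem 2.** *Suppose that $m(X)$ has a continuous density which is positive at $q$, that $N_n\to\infty$ and that $\mathbf P_X(\mathbb R^d\setminus B_n)\to0$. Let $\delta_n,\zeta_n\ge0$ with $\zeta_n\to0$, and suppose that*

$$\mathbf P_X(\{x\in B_n:|m_n(x)-m(x)|>\delta_n\})\le\zeta_n\tag{3}$$

*holds with probability tending to one. Then*

$$|\hat q_n-q|=O_{\mathbf P}\Big(\frac1{\sqrt{N_n}}+\zeta_n+\mathbf P_X(\mathbb R^d\setminus B_n)+\delta_n\Big).$$

## 3 Neural network surrogate models

Let $\sigma:\mathbb R\to[0,1]$ be Lipschitz continuous with constant $L\ge1$, and assume

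$$\sigma(t)\ge1-\frac1t\quad\text{and}\quad\sigma(-t)\le\frac1t\qquad(t>0).\tag{4}$$

As in Bauer et al. (2016), set

$$M=\Big\lfloor\Big(\frac n{\log n}\Big)^{1/(p+d^*)}\Big\rfloor,\qquad\alpha=n^2M\log n,\qquad\beta=M^{d^*}\log n,\qquad\gamma=\log n.$$

Let $\mathcal S_s$ consist of the networks

$$x\mapsto d_0+\sum_{i=1}^{(M+1)^{d^*}}d_i\,\sigma\Big(b_{i,0}+\sum_{j=1}^{d^*}b_{i,j}\,\sigma\Big(a_{i,j,0}+\sum_{v=1}^sa_{i,j,v}\,x^{(v)}\Big)\Big)\qquad(x\in\mathbb R^s)\tag{5}$$

with $|a_{i,j,v}|\le\alpha$, $|b_{i,j}|\le\beta$ and $|d_i|\le\gamma$ for all indices. Put $\mathcal H^{(0)}=\mathcal S_d$. For $l\ge1$, let $\mathcal H^{(l)}$ consist of all functions of the form (1) with $g_k\in\mathcal S_{d^*}$ and $f_{j,k}\in\mathcal H^{(l-1)}$.

**Theorem 3.** *Let $0<p\le1$, and let $m$ be a $(p,C)$-smooth generalized hierarchical interaction model of order $d^*$ and level $l$ in which all functions $g_k$ are Lipschitz continuous. Put $a_n=(\log n)^2$, $B_n=[-a_n,a_n]^d$ and $\mathcal F_n=\mathcal H^{(l)}$. There are constants $c_0,c_1,c_2>0$ such that the following holds for all sufficiently large $n$.*

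**a)** *Some $\hat m\in\mathcal H^{(l)}$ satisfies $\|\hat m-m\|_{\infty,B_n}\le c_0\,(a_n/M)^p$.*

**b)** *For every distribution of $X$, with probability at least $1-n^{-M^{d^*}}$, the estimate (2) satisfies*

$$\mathbf P_X\Big(\Big\{x\in B_n:|m_n(x)-m(x)|>c_1(\log n)^{2p+\frac p{p+d^*}}\,n^{-\frac p{p+d^*}}\Big\}\Big)\le c_2(\log n)^{\frac p{p+d^*}}\,n^{-\frac p{p+d^*}}.$$

**Remark 1.** Part b) is the assertion of Theorem 3 in Bauer et al. (2016), with an explicit bound on the probability. That theorem assumes in addition that $\|X\|_\infty$ has an exponential moment, that the functions $g_k$ and $f_{j,k}$ are bounded, and that $\sigma$ is nondecreasing.

Part b) verifies condition (3). Hence Theorem 2 gives the following result, which contains their Corollary 2.

**Corollary 1.** *In the setting of Theorem 3, suppose that $m(X)$ has a continuous density which is positive at $q$, and that $N_n\to\infty$. Then*

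$$|\hat q_n-q|=O_{\mathbf P}\Big(\frac1{\sqrt{N_n}}+\mathbf P_X(\mathbb R^d\setminus B_n)+(\log n)^{2p+\frac p{p+d^*}}\,n^{-\frac p{p+d^*}}\Big).$$

## 4 Proofs

### 4.1 Proof of Theorem 1

Put $\theta=\varepsilon_n+\xi_n+\inf_{f\in\mathcal F_n}\|f-m\|_{\infty,B_n}$. For each $g$ in the cover, consider the nonrandom set

$$E_g=\{x\in B_n:|g(x)-m(x)|>\theta\}.$$

If $\mathbf P_X(E_g)>2\log(\mathcal N_n)/n$, then $X_1,\dots,X_n$ all miss $E_g$ with probability $(1-\mathbf P_X(E_g))^n\le\mathcal N_n^{-2}$. So with probability at least $1-1/\mathcal N_n$, every $E_g$ missed by the sample has measure at most $2\log(\mathcal N_n)/n$.

Choose $g$ in the cover with $\|g-m_n\|_{\infty,B_n}\le\varepsilon_n$. By (2) we have $D_n(g)\le\theta$, so the sample misses $E_g$. Since $E_g$ contains $\{x\in B_n:|m_n(x)-m(x)|>\theta+\varepsilon_n\}$, the assertion follows. □

### 4.2 Proof of Theorem 2

The density of $m(X)$ is at least some $\rho>0$ near $q$, and $G(q)=\tau$. Fix $T\ge1$ and put

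$$\eta_n=\zeta_n+\mathbf P_X(\mathbb R^d\setminus B_n),\qquad t_n=\frac{\eta_n+T/\sqrt{N_n}}{\rho},\qquad y_\pm=q\pm(t_n+\delta_n).$$

Condition on values of $X_1,\dots,X_n$ for which (3) holds, and let $G_n(y)=\mathbf P_X(\{x:m_n(x)\le y\})$. We have $|m_n-m|\le\delta_n$ outside a set of measure at most $\eta_n$. Since $t_n\to0$, we get for large $n$

$$G_n(y_-)\le G(q-t_n)+\eta_n\le\tau-\frac T{\sqrt{N_n}},\qquad G_n(y_+)\ge G(q+t_n)-\eta_n\ge\tau+\frac T{\sqrt{N_n}}.$$

Conditionally, $\hat G_n(y)$ has mean $G_n(y)$ and variance at most $1/(4N_n)$. By Chebyshev's inequality, $\hat G_n(y_-)<\tau<\hat G_n(y_+)$ with probability at least $1-1/(2T^2)$, and in that case $y_-\le\hat q_n\le y_+$. Therefore

$$\limsup_{n\to\infty}\mathbf P\{|\hat q_n-q|>t_n+\delta_n\}\le\frac1{2T^2}.$$

As $T$ is arbitrary, the assertion follows. □

### 4.3 Proof of Theorem 3

We abbreviate $r=d^*$. The letter $c$ denotes positive constants which may change from one occurrence to the next. These constants, and the meaning of "large $n$", depend only on $\sigma$ and on the function or model being approximated. For large $n$ we have $M\ge2$ and $M^r\le n/\log n$.

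We first construct the partition of unity. Let $N\in\mathbb N$ and $J=\{0,\dots,N-1\}^r$. Define

$$u_0\equiv1,\qquad u_k(t)=\sigma\big(N^{r+1}(t-k)\big)\quad(0<k<N),\qquad u_N\equiv0.$$

For $k\in\{0,\dots,N\}^r$ and $y\in\mathbb R^r$, define the neuron

$$\varphi_k(y)=\sigma\Big(2^{r+2}\Big(\sum_{j=1}^ru_{k_j}(y_j)-r+\frac12\Big)\Big).$$

The corner neurons, those with $k\in\{0,N\}^r$, are constant. With $e$ ranging over $\{0,1\}^r$ and $|e|=e_1+\dots+e_r$, define the number $\kappa$ and the functions $\psi_i$ by

$$\kappa=\sum_e(-1)^{|e|}\varphi_{Ne},\qquad\psi_i=\frac1\kappa\sum_e(-1)^{|e|}\varphi_{i+e}\quad(i\in J).\tag{6}$$

By (4), $\varphi_0\ge1-2^{-r-1}$, while $0\le\varphi_{Ne}\le2^{-r-1}$ for $e\ne0$. Hence $\kappa\ge1/2$.

**Lemma 1.** *For all $y\in[0,N]^r$ we have $\sum_{i\in J}\psi_i(y)=1$. Moreover, for all $i\in J$,*

$$|\psi_i(y)|\le c,\qquad\text{and}\qquad|\psi_i(y)|\le c\,N^{-r-1}\quad\text{if }\|y-i\|_\infty\ge2,$$

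*where $c=4^{r+1}L$.*

**Proof.** The sum over $i$ telescopes in each coordinate, which gives $\sum_i\psi_i=\kappa^{-1}\sum_e(-1)^{|e|}\varphi_{Ne}=1$.

Fix any coordinate $j$, and pair the terms of $\psi_i$ which differ only in $e_j$. There are $2^{r-1}$ pairs, so the Lipschitz continuity of $\sigma$ yields

$$|\psi_i(y)|\le2\cdot2^{r-1}\cdot2^{r+2}L\cdot|u_{i_j}(y_j)-u_{i_j+1}(y_j)|.$$

Both values of $u$ lie in $[0,1]$, which proves the first bound. If $y_j\ge i_j+2$, then $i_j+1<N$, and both values lie in $[1-N^{-r-1},1]$ by (4). If $y_j\le i_j-2$, then $i_j>0$, and both lie in $[0,N^{-r-1}]$. This proves the second bound. □

**Lemma 2.** *Let $f:\mathbb R^r\to\mathbb R$ be $(\bar p,\bar C)$-smooth with $0<\bar p\le1$, and let $A\in\mathbb R^{r\times s}$. For large $n$ and every $R\in[1,M]$, there is $\hat f\in\mathcal S_s$ with*

$$|\hat f(x)-f(Ax)|\le c\,(R/M)^{\bar p}\qquad\text{whenever }\|Ax\|_\infty\le R.$$

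**Proof.** Put $N=\lfloor M/2\rfloor\ge M/3$ and $h=2R/N$, so that $h\le6R/M\le6$. With $\mathbf 1=(1,\dots,1)^T$, rescale by

$$F(y)=f(hy-R\mathbf 1),\qquad y(x)=(Ax+R\mathbf 1)/h.$$

Then $F(y(x))=f(Ax)$ and

$$|F(y)-F(y')|\le c\,h^{\bar p}\max\{1,\|y-y'\|_\infty\}.\tag{7}$$

Define

$$\hat f(x)=\sum_{i\in J}F(i)\,\psi_i(y(x)).$$

*Step 1: The error.* If $\|Ax\|_\infty\le R$, then $y=y(x)\in[0,N]^r$. At most $4^r$ of the $N^r$ indices satisfy $\|y-i\|_\infty<2$, and all satisfy $\|y-i\|_\infty\le N$. By Lemma 1 and (7),

$$|\hat f(x)-f(Ax)|\le\sum_{i\in J}|F(i)-F(y)|\,|\psi_i(y)|\le c\,h^{\bar p}\big(4^r+N^r\cdot N\cdot N^{-r-1}\big)\le c\,(R/M)^{\bar p}.$$

*Step 2: The weights.* It remains to check that $\hat f\in\mathcal S_s$. Each $\varphi_k(y(x))$ is a second-layer neuron as in (5), once the constants $u_0$ and $u_N$ are absorbed into its bias. Its second-layer weights are bounded by $r2^{r+2}\le\beta$. Its first-layer neurons have the arguments

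$$\frac{N^{r+2}}{2R}(Ax)_j+N^{r+1}\Big(\frac N2-k_j\Big),$$

so their weights are bounded by $cN^{r+2}\le cM^{2r+1}\le cn^2M\le\alpha$.

By (6), the coefficient of $\varphi_k$ in $\hat f$ is

$$\frac1\kappa\sum_{e:\,k-e\in J}(-1)^{|e|}F(k-e).$$

If $k$ is not a corner, then $0<k_j<N$ for some $j$, and changing $e_j$ preserves the condition $k-e\in J$. Pairing the terms in this way and using (7) bounds the coefficient by $c\,h^{\bar p}\le\gamma$.

The corner neurons together contribute a constant $D$ with $|D|\le c\max_{i\in J}|F(i)|\le cR\le cN$. We represent it by $N$ constant neurons with value $\sigma(2)\ge1/2$, each with the coefficient $D/(N\sigma(2))$, which is bounded by $c\le\gamma$. In total we have used at most $(N+1)^r+N\le(M+1)^r$ second-layer neurons. All unused weights are set to zero. □

**Lemma 3.** *For large $n$, the class $\mathcal H^{(l)}$ has a $(1/n)$-cover on $B_n$ with at most $n^{cM^r}$ elements.*

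**Proof.** A network in $\mathcal H^{(l)}$ consists of a fixed number of networks (5). It therefore has at most $cM^r$ weights, all bounded by $n^3$. It is evaluated in $3(l+1)$ stages, namely two hidden layers and one output stage per level, where the output stage includes the sum over $k$ in (1).

Each stage forms sums of at most $n^2$ products $wv$, and possibly applies $\sigma$ to them. Here $w$ is a weight, and $v$ is the constant $1$, a coordinate of $x\in B_n$, or a value from the preceding stage. In all cases

$$|v|\le\max\{1,\,a_n,\,K((M+1)^r+1)\gamma\}\le n^3.$$

So if all $w$ and $v$ in one stage of two such networks differ by at most $\Delta$, the results of that stage differ by at most $L\cdot n^2\cdot2n^3\Delta\le n^6\Delta$.

Now round all weights towards zero to multiples of $\delta=n^{-18(l+1)-1}$. The network stays in $\mathcal H^{(l)}$, and its values on $B_n$ change by at most $n^{18(l+1)}\delta=1/n$. Each rounded weight takes at most $2n^3/\delta+1\le n^c$ values, which gives the assertion. □

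**Proof of Theorem 3.** **a)** We use induction on $l$. For $l=0$, apply Lemma 2 with $\bar p=p$ and $R=ca_n$. Note that $ca_n\le M$ for large $n$.

For $l\ge1$, write $m$ as in (1). The induction hypothesis provides $\hat f_{j,k}\in\mathcal H^{(l-1)}$ with $\|\hat f_{j,k}-f_{j,k}\|_{\infty,B_n}\le c(a_n/M)^p$. The $f_{j,k}$ grow at most linearly, because $(p,C)$-smooth functions do and this property is preserved by sums and compositions. Hence all $f_{j,k}$ and $\hat f_{j,k}$ are bounded on $B_n$ by some $R=ca_n$.

Lemma 2, with $\bar p=1$ and $A$ the identity matrix, gives $\hat g_k\in\mathcal S_r$ with $\|\hat g_k-g_k\|_{\infty,[-R,R]^r}\le ca_n/M$. Put $\hat m=\sum_k\hat g_k(\hat f_{1,k},\dots,\hat f_{r,k})\in\mathcal H^{(l)}$. Since the $g_k$ are Lipschitz continuous and $a_n/M\le1$,

$$\|\hat m-m\|_{\infty,B_n}\le\sum_{k=1}^K\Big(\|\hat g_k-g_k\|_{\infty,[-R,R]^r}+c\max_j\|\hat f_{j,k}-f_{j,k}\|_{\infty,B_n}\Big)\le c\Big(\frac{a_n}M\Big)^p.$$

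**b)** By Lemma 3, Theorem 1 applies with $\varepsilon_n=1/n$ and $\mathcal N_n=n^{cM^r}$, where we may take $c\ge1$. By part a), the threshold in Theorem 1 is at most

$$\frac3n+c_0\Big(\frac{a_n}M\Big)^p\le c_1(\log n)^{2p}\Big(\frac{\log n}n\Big)^{\frac p{p+r}},$$

and the bound on the measure is

$$\frac{2cM^r\log n}n\le c_2\Big(\frac{\log n}n\Big)^{\frac p{p+r}}.$$

The exceptional event has probability at most $1/\mathcal N_n\le n^{-M^r}$. □
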